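\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\XX}{\mathbb X}
\newcommand{\rr}{\mathbb R}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hQ}{\widehat{\mathbb Q}}
\newcommand{\CC}{\mathcal C}
\newcommand{\CE}{\mathcal E}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CI}{\mathcal I}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CL}{\mathcal L}
\newcommand{\CT}{\mathcal T}
\newcommand{\CU}{\mathcal U}
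\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}
\newcommand{\bz}{\mathbf z}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\vt}{\vartheta}
\newcommand{\De}{\Delta_\varepsilon}
\newcommand{\wdh}{\widehat}
\newcommand{\wdt}{\widetilde}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[A short proof of a partially observed maximum principle]
{A short proof of the maximum principle for partially observed
Lipschitz systems of forward SPDEs and backward SDEs with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the maximum principle of Qian, Yin, Cao, and Zhang
for partially observed control, on a convex domain, of a forward SPDE and a
backward SDE with cylindrical Wiener, Brownian, and Poisson noise. We assume
that the semigroup has Hilbert--Schmidt norm $O(t^{-\vartheta})$ with
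$\vartheta<1/2$, that the observation function is bounded, that the
coefficients under the reference measure satisfy Lipschitz and G\^ateaux
differentiability conditions, and that the derivatives of the cost obey growth
bounds. The singular adjoint equation is solved by one contraction argument for
its drift, with no truncation of the noise. The same estimate gives the duality
formula, trace class regularity, and norm convergence of the singular series.
The original statement leaves out a Lipschitz condition and a growth condition
that its proof uses, and its adjoint equation lacks a jump term. Examples show
that none of these three amendments can be dropped.
\end{abstract}
\maketitle

\section{Motivation}

This paper gives a simpler proof of the main result of Qian, Yin, Cao, and Zhang
\cite[Theorem~3.10]{QYCZ}, in the corrected form described in
Remarks~\ref{rem:hyp} and~\ref{rem:adj}. The result is a necessary condition for
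optimality when a forward stochastic partial differential equation (SPDE) and a
backward stochastic differential equation (BSDE), both with jumps, are controlled
on the basis of noisy observations.

A harvesting model of the kind discussed in \cite[Section~1]{QYCZ} shows where
the difficulty lies. Let a population density $x_t\in L^2(0,1)$ satisfy
\[
dx_t=\big[\tfrac12\Delta x_t+a(x_t)-u_t\big]dt+\sg(x_t)\,dW_t
-\int_0^1\al\,x_{t-}\,\wdt N(d\al,dt)
\]
with Neumann boundary conditions, where $dW$ is space-time white noise and $u$
is the harvesting rate. Let $Q_1$ be the integrand of $dW$ in the adjoint
equation, and let $\{e_i\}$ be the cosine basis. The drift of the adjoint
equation contains the series
\[
\sg'(x_t)\sum_{i}e_i\cdot(Q_{1,t}e_i).
\]
Formally, the sum is the integral kernel of $Q_{1,t}$ restricted to the diagonal.
A priori this kernel is only square integrable, so the restriction has no
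meaning. In \cite{QYCZ}, as in the earlier work of Fuhrman, Hu, and Tessitore
\cite{FHT}, the series is therefore truncated and a solution is obtained as a
weak limit.

We take the whole drift of the adjoint equation as the unknown. Whatever the
drift is, martingale representation writes $Q_{1,t}$ as a superposition of
operators $e^{(s-t)A^*}Z_1(s,t)$, where $A=\frac12\Delta$ and $Z_1(s,t)$ is
Hilbert--Schmidt. Moving the semigroup to the other side of an inner product
shows that the series converges for every such $Q_{1,t}$. The adjoint equation
then becomes an ordinary fixed point problem.

\section{Prelude and notation}

All Hilbert spaces are real and separable. We write $\CL$, $\CL_1$, and $\CL_2$
for bounded, trace class, and Hilbert--Schmidt operators, and $\nabla$ for
G\^ateaux derivatives, which are bounded linear maps. Fix $T>0$, a Hilbert space
$H$, a $C_0$-semigroup of contractions $S_t=e^{tA}$ on $H$, and a convex subset
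$\CU$ of a separable Banach space $U$. A repeated index $j$ is summed from $1$
to $d$.

A probability space $(\Omega,\CF,\PP)$ carries four independent objects: an
initial state $x_0$ in $H$, a cylindrical Wiener process $W$ on $H$, a Brownian
motion $Y$ in $\rr^d$, and a Poisson random measure $N$ on $\Xi\times[0,T]$ with
intensity $\pi(d\al)dt$. Here $\pi$ is a $\sg$-finite measure on a countably
generated $\sg$-field, and $\wdt N$ is the compensated measure. Let $\{\CF_t\}$ be
the augmented filtration of these four objects and $\{\CF^Y_t\}$ that of $Y$.
A subscript $t$ on an expectation means conditioning on $\CF_t$. Processes are
progressively measurable, and predictable versions are used in stochastic
integrals. For a Hilbert space $V$, the three integrands of a $V$-valued
martingale together take values in the Hilbert space
\[
\CI(V):=\CL_2(H;V)\times V^d\times L^2(\pi;V),
\]
on which operators on $V$ act componentwise.

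\subsection{Formulation}
The set $\Uad$ consists of the $\CU$-valued $\CF^Y$-progressive processes $u$ with
$\sup_t\EE|u_t|^\kappa<\infty$ for all $\kappa\ge2$. Under the reference measure
$\PP$, the state $(x,y,\bz)$, where $\bz=(z,r,\gamma)\in\CI(\rr^d)$, solves
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx_t&=\big[Ax_t+(F-G_2^jh^j)(t,x_t,u_t)\big]dt+G_1(x_t,u_t)\,dW_t\\
&\quad+G_2^j(x_t,u_t)\,dY^j_t+\int_\Xi\Theta(x_t,u_t,\al)\,\wdt N(d\al,dt),\\
-dy_t&=g(x_t,u_t,y_t,\bz_t)\,dt-z_t\,dW_t-r^j_t\,dY^j_t
-\int_\Xi\gamma_t(\al)\,\wdt N(d\al,dt),
\end{aligned}\right.
\end{equation}
with initial value $x_0$ and terminal value $y_T=f(x_T)$. The first equation is
meant in the mild sense. Define $d\QQ^u=\rho^u_T\,d\PP$, where
\[
\rho^u_t=\exp\Big(\int_0^th^j(s,x_s,u_s)\,dY^j_s
-\frac12\int_0^t|h(s,x_s,u_s)|^2ds\Big).
\]
Under $\QQ^u$, the observation $Y$ is the signal $\int h\,dt$ plus a Brownian
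motion. The problem is to minimize over $\Uad$ the cost
\[
J(u)=\EE^{\QQ^u}\Big[\int_0^TL(t,x_t,u_t,y_t,\bz_t)\,dt
+\varphi(x_T)+\psi(y_0)\Big].
\]

\begin{ass}\label{ass}
The coefficients are measurable, and there are constants $C$ and
$\vt\in[0,1/2)$ for which the following hold for all $t\in[0,T]$,
$\tau\in(0,T]$, $x\in H$, and $u\in U$.
\begin{itemize}
\item[(A1)] The $H$-valued maps $F$, $G_2^j$ and the $\rr^d$-valued maps
$h(t,\cdot)$, $f$, $g$ are G\^ateaux differentiable and $C$-Lipschitz. Moreover,
$|F(0,u)|+|G_2^j(0,u)|+|h(t,x,u)|\le C$.
\item[(A2)] The map $(x,u)\mapsto G_2^j(x,u)h^j(t,x,u)$ is $C$-Lipschitz.
\item[(A3)] $G_1$ takes values in $\CL(H)$. The map
$S_\tau G_1:H\times U\to\CL_2(H)$ is G\^ateaux differentiable and
$C\tau^{-\vt}$-Lipschitz, and $|S_\tau G_1(0,u)|_{\CL_2}\le C\tau^{-\vt}$.
\item[(A4)] For a fixed orthonormal basis $\{e_i\}$ and all $e\in H$, the maps
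$x\mapsto G_1(x,u)e_i$ and $u\mapsto G_1(x,u)e$ have G\^ateaux derivatives
bounded by $C$ and $C|e|$, respectively.
\item[(A5)] $\Theta:H\times U\to L^2(\pi;H)$ is G\^ateaux differentiable. For each
$\kappa\ge2$, it is Lipschitz as a map into $L^\kappa(\pi;H)$, and
$\sup_u|\Theta(0,u)|_{L^\kappa(\pi;H)}<\infty$.
\item[(A6)] $|S_\tau|_{\CL_2}\le C\tau^{-\vt}$, and $x_0$ has moments of all orders.
\end{itemize}
\end{ass}

\begin{ass}\label{ass:cost}
$L$ is measurable with $\int_0^T|L(t,0)|dt<\infty$. The maps $L(t,\cdot)$ and
$\varphi$ are G\^ateaux differentiable, and for some $m\ge1$,
\[
|\nabla L(t,x,u,y,\bz)|\le C(1+|x|^m+|u|^m+|y|+|\bz|),\qquad
|\nabla\varphi(x)|\le C(1+|x|^m).
\]
The function $\psi$ is $C^1$. If $x_0$ is random, $\nabla\psi$ has polynomial
growth.
\end{ass}

Under Assumption~\ref{ass}, system \eqref{sys} has a unique square integrable
solution. This is standard \cite{MPR,TL}, and the contraction estimates that
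prove it appear in Section~\ref{sec:direct}.

\begin{rem}\label{rem:hyp}
These conditions are Assumptions 2.1, 2.2, and 3.5 of \cite{QYCZ} without
continuity of the derivatives of the coefficients, together with the following
points, on which the proof in \cite{QYCZ} also relies.
\begin{itemize}
\item[(a)] Condition (A2) holds, for instance, if $G_2$ is bounded. It is not
listed in \cite{QYCZ}, where the linearized drift is nevertheless treated as
bounded (in Section~4 and in the proof of Theorem~3.10). Without it the result
is false; see Example~\ref{ex:lip}.
\item[(b)] No growth condition on the cost is listed in \cite{QYCZ}, but the proof
of Proposition~3.4 there takes the derivatives to be bounded.
Assumption~\ref{ass:cost} is weaker than that. Some such condition is needed;
see Example~\ref{ex:growth}.
\item[(c)] Our $g$ and $L$ stand for the integrals
$\int_\Xi g(\dots,\gamma(\al))\pi(d\al)$ and
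$\int_\Xi L(\dots,\gamma(\al))\pi(d\al)$ of \cite{QYCZ}. We impose the hypotheses
on these integrals, and we differentiate $\Theta$ in $L^2(\pi)$. If $\pi$ is
finite, this follows from the corresponding pointwise hypotheses by the
convergence theorems of Lebesgue and Vitali. If $\pi$ is infinite, it expresses
the differentiation under the $\pi$-integral carried out in
\cite[Section~3.1]{QYCZ}.
\item[(d)] We use the natural filtration, so that martingale representation
holds.
\end{itemize}
\end{rem}

For the finite dimensional theory we refer to Tang \cite{Ta}, to Wang, Wu, and
Xiong \cite{WWX}, and, with jumps, to Meng \cite{Me}. Partially observed SPDEs are
studied in \cite{CQY}. The singular adjoint equation, its notion of solution, and
the weighted trace class bound are due to \cite{FHT}, and \cite{QYCZ} adds jumps.
In both papers the singular series converges weakly. Stronger convergence is
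obtained in \cite[Proposition~4.18]{FHT} under further conditions.

Our tools are known ones. The representation \eqref{PQ} below is the one by which
Hu and Peng \cite{HP} solved backward evolution equations. Guatteri \cite{Gu} used
the smoothing of the semigroup in the formula for $P$ to handle boundary control;
we use it in the formula for $Q$. The equation for the drift is a linear backward
stochastic Volterra equation, and our duality computation is the one from that
theory; see Yong \cite{Yo} and, for singular kernels in Hilbert spaces, Wang and
Zheng \cite{WZ}. No result of these four papers, or of \cite{FHT,QYCZ}, is used
in the proofs.

The contributions of this paper, under Assumptions~\ref{ass} and~\ref{ass:cost},
are the following.
\begin{itemize}
\item[(1)] Existence, uniqueness, duality, and trace class regularity for the
adjoint equation all follow from an estimate on one scalar process, the process
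$D$ in \eqref{D}. This replaces the truncated forward and backward equations, the
extraction and identification of weak limits, the measurable singular value
decomposition, and the finite rank approximation in \cite{QYCZ}.
\item[(2)] The singular series converges in norm.
\item[(3)] The expansion of the cost needs neither maximal inequalities for
stochastic convolutions nor a variational equation for the density $\rho^u$.
\end{itemize}
We do not treat the Malliavin calculus version of the principle in
\cite[Section~5]{QYCZ}.

Section~\ref{sec:direct} proves the maximum principle, using results on linear
backward equations that are established in Section~\ref{sec:sing}.
Section~\ref{sec:ex} contains the three examples, which are not part of the proof.

\section{Direct approach}\label{sec:direct}

Let $\wdh u$ be an optimal control. A hat denotes evaluation along $\wdh u$ and
its state, $\hQ:=\QQ^{\wdh u}$, and $B_t:=Y_t-\int_0^t\wdh h(s)ds$. By Girsanov's
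theorem, $(W,B)$ is a cylindrical Wiener process on $H\times\rr^d$ under $\hQ$,
and $N$ keeps its compensator. For an $\CI(V)$-valued process $Z=(Z_1,Z_2,Z_3)$,
write
\[
Z_t\,dM_t:=Z_{1,t}\,dW_t+Z^j_{2,t}\,dB^j_t+\int_\Xi Z_{3,t}(\al)\,\wdt N(d\al,dt).
\]
The It\^o isometry reads $\hE|\int_0^TZ_t\,dM_t|^2=\hE\int_0^T|Z_t|^2dt$.

\begin{lem}\label{lem:rep}
Every $\zeta\in L^2(\CF_T,\hQ;V)$ equals $\hE_0\zeta+\int_0^TZ_t\,dM_t$ for a
unique process $Z\in L^2(dt\otimes\hQ;\CI(V))$.
\end{lem}

\begin{proof}
By the isometry, $Z$ is unique and the representable variables form a closed
subspace. Under $\PP$, with $Y$ in place of $B$, the assertion is the classical
representation theorem for a Brownian motion and an independent Poisson measure
(see \cite{TL}); closedness extends it to countably many Brownian motions and an
independent $x_0$. Under $\hQ$ it suffices to treat bounded real $\zeta$. Let
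$n_t=\hE_t\zeta$. Then $\wdh\rho\,n$ is a square integrable $\PP$-martingale, with
integrand $\wdt Z$, say. Since $d\wdh\rho^{-1}=-\wdh\rho^{-1}\wdh h^jdB^j$, It\^o's
formula gives $dn=\wdh\rho^{-1}\wdt Z\,dM-n\wdh h^jdB^j$. The integrand is square
integrable because $n$ is a bounded $\hQ$-martingale.
\end{proof}

One weight will serve for both forward and backward equations. On $[0,T]$ let
$\mu:=dt+\delta_T$. For $\la>0$ put
\[
k(\tau):=\tau^{-2\vt},\qquad
c_\la:=2\int_0^Te^{-\la\tau}k(\tau)\,d\tau,\qquad
w(t):=\begin{cases}e^{-\la t}k(T-t),&t<T,\\ c_\la e^{-\la T},&t=T.\end{cases}
\]
Note that $k\ge T^{-2\vt}$ on $(0,T]$ and that $c_\la\to0$ as $\la\to\infty$.
A constant $C$ that multiplies $c_\la$ never depends on $\la$.

\begin{lem}
For $t<T$,
\begin{equation}\label{ker}
\int_{(t,T]}k(s-t)\,w(s)\,\mu(ds)\le 2c_\la w(t).
\end{equation}
\end{lem}

\begin{proof}
The atom at $T$ contributes at most $c_\la w(t)$. Since $\tau\mapsto\tau^{2\vt}$
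is subadditive, $k(s-t)k(T-s)\le k(T-t)[k(s-t)+k(T-s)]$. So the rest is at most
\[
w(t)\int_0^{T-t}e^{-\la\tau}\big[k(\tau)+k(T-t-\tau)\big]d\tau\le c_\la w(t).
\]
In the last step, replacing $k(T-t-\tau)$ by $k(\tau)$ can only increase the
integral, because $e^{-\la\tau}$ and $k(\tau)$ are both nonincreasing.
\end{proof}

Let $\XX$ and $\XX_*$ be the spaces of processes with finite norms
\[
\|X\|^2:=\hE\int_{[0,T]}|X_t|^2\,w(t)\,\mu(dt),\qquad
\|\xi\|_*^2:=\hE\int_{[0,T]}|\xi_t|^2\,\frac{\mu(dt)}{w(t)}.
\]
Different values of $\la$ give equivalent norms, and
$\XX\subset L^2(\mu\otimes\hQ)\subset\XX_*$ continuously. A process $\xi$ lies in
$\XX_*$ exactly when $\xi_T\in L^2(\hQ)$ and
$(T-t)^\vt\xi_t\in L^2(dt\otimes\hQ)$.

We also use Garsia's inequality \cite{Ga}, which holds under any probability
measure. If $a\ge0$ is a process, $\zeta\ge0$, and $\kappa\ge2$, then
\begin{equation}\label{garsia}
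\EE_t\int_t^Ta_s\,ds\le\EE_t\zeta\ \text{ for all }t
\quad\Longrightarrow\quad
\Big\|\int_0^Ta_s\,ds\Big\|_{L^\kappa}\le\kappa\|\zeta\|_{L^\kappa}.
\end{equation}
To see this, assume by truncation that $a$ is bounded and let $I_t=\int_0^ta_sds$.
Then $\EE I_T^\kappa=\kappa\EE\int_0^T(I_T-I_t)\,d(I_t^{\kappa-1})
\le\kappa\EE[\zeta I_T^{\kappa-1}]$, and H\"older's inequality applies.

\begin{lem}\label{lem:mom}
For $u\in\Uad$ and $\kappa\ge2$, the random variables
\[
(\rho_T^u)^{\pm1},\qquad\int_{[0,T]}|x_t|^\kappa\mu(dt),\qquad|y_0|,\qquad
\int_0^T(|y_t|^2+|\bz_t|^2)\,dt
\]
have moments of all orders under $\PP$ and $\hQ$. The bounds depend on $u$ only
through bounds on its moments.
\end{lem}

\begin{proof}
Since $h$ is bounded, the $\PP$-moments of $(\rho^u_T)^{\pm1}$ are bounded
uniformly in $u$. By the Cauchy--Schwarz inequality, it is then enough to work
under $\PP$.

Let $\Phi(x)_s$ be the right side of the mild form of the forward equation at time
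$s$. For fixed $s$, estimate its Wiener integrals by the Burkholder--Davis--Gundy
inequality \cite[Chapter~4]{DZ}, and its Poisson integral by the inequality
\cite[Lemma~3.1]{MPR}
\[
\EE\Big|\int_0^s\!\int_\Xi Z_{3,t}(\al)\,\wdt N(d\al,dt)\Big|^\kappa
\le C\,\EE\int_0^s\big(|Z_{3,t}|^\kappa_{L^2(\pi)}
+|Z_{3,t}|^\kappa_{L^\kappa(\pi)}\big)dt.
\]
With Assumption~\ref{ass} and Jensen's inequality for the finite measure
$k(s-t)dt$, this gives $\EE|\Phi(0)_s|^\kappa\le C$ and
\begin{equation}\label{contr}
\EE|\Phi(x)_s-\Phi(x')_s|^\kappa\le C\int_0^sk(s-t)\,\EE|x_t-x'_t|^\kappa dt,
\end{equation}
uniformly in $u$. By \eqref{ker}, $\Phi$ is a contraction on
$L^\kappa(w\mu\otimes\PP)$ for large $\la$. As $\kappa$ is arbitrary, the claim
for $x$ follows.

It\^o's formula for $e^{\beta s}|y_s|^2$, with $\beta$ large, and the bound
$2\qv{y,g}\le C|y|^2+\frac12|\bz|^2+|g(x,u,0,0)|^2$ give
\[
|y_t|^2+\EE_t\int_t^T(|y_s|^2+|\bz_s|^2)\,ds
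\le C\,\EE_t\Big[|f(x_T)|^2+\int_0^T|g(x_s,u_s,0,0)|^2ds\Big].
\]
The variable in brackets has all moments. Take $t=0$ to bound $y_0$, and use
\eqref{garsia} for the integral.
\end{proof}

\subsection{First variations}
For a family $a^\e$, $0\le\e\le1$, write $\De a:=(a^\e-a^0)/\e$. If $\Upsilon$ is
G\^ateaux differentiable and $c$-Lipschitz, then
\[
|\De\Upsilon(a)-\nabla\Upsilon(a^0)\dot a|\le c\,|\De a-\dot a|
+\Big|\frac{\Upsilon(a^0+\e\dot a)-\Upsilon(a^0)}{\e}
-\nabla\Upsilon(a^0)\dot a\Big|.
\]
Hence, for random arguments, $\De a\to\dot a$ in $L^2$ implies
$\De\Upsilon(a)\to\nabla\Upsilon(a^0)\dot a$ in $L^2$, by dominated convergence.
If $\Upsilon$ is only locally Lipschitz, passing to subsequences gives the same
implication for convergence in measure. We call these two facts the
\emph{chain rule}. We also need a version of the contraction principle with a
parameter (compare \cite[Theorem~3.6]{MPR}).

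\begin{lem}\label{lem:fix}
Let $\Phi_\e$, $0\le\e\le1$, be $\frac12$-Lipschitz maps of a Banach space into
itself, with fixed points $a^\e$. Suppose that
$\Phi'(b):=\lim_{\e\downarrow0}[\Phi_\e(a^0+\e b)-a^0]/\e$ exists for every $b$.
Then $\Phi'$ has a unique fixed point $\dot a$, and $\De a\to\dot a$.
\end{lem}

\begin{proof}
The map $\Phi'$ is $\frac12$-Lipschitz, and
$|a^\e-(a^0+\e\dot a)|\le2|\Phi_\e(a^0+\e\dot a)-(a^0+\e\dot a)|=o(\e)$.
\end{proof}

Let $G:=(G_1,G_2,\Theta)$. In terms of $M$, system \eqref{sys} reads
\begin{equation}\label{sysQ}
\begin{aligned}
dx_t&=[Ax_t+b(t,x_t,u_t)]dt+G(x_t,u_t)\,dM_t,\\
-dy_t&=[g(x_t,u_t,y_t,\bz_t)-r^j_t\wdh h^j(t)]dt-\bz_t\,dM_t,
\end{aligned}
\end{equation}
where $b(t,x,u):=F(x,u)+G_2^j(x,u)[\wdh h^j(t)-h^j(t,x,u)]$. By (A1) and (A2), $b$
is uniformly Lipschitz. So its partial derivatives at $(\wdh x_t,\wdh u_t)$,
\[
\wdh O_t:=\nabla_x\wdh F(t)-\wdh G_2^j(t)\nabla_x\wdh h^j(t),\qquad
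\wdh R_t:=\nabla_u\wdh F(t)-\wdh G_2^j(t)\nabla_u\wdh h^j(t),
\]
are bounded.

The derivatives of $G_1$ are defined through (A4). Put
$K_i(t):=\nabla_x[G_1e_i](\wdh x_t,\wdh u_t)$. For $\chi\in H$, let
$\nabla_x\wdh G_1(t)\chi$ be the linear map $e_i\mapsto K_i(t)\chi$, defined on
the span of the $e_i$. For $\nu\in U$, let $\nabla_u\wdh G_1(t)\nu$ be the bounded
operator $e\mapsto\nabla_u[G_1e](\wdh x_t,\wdh u_t)\nu$. We call
$\sg=(\sg_1,\sg_2,\sg_3)$ a \emph{generalized integrand} if $\sg_1$ is a linear map
from that span to $H$, $(\sg_2,\sg_3)\in H^d\times L^2(\pi;H)$, and
\[
[\sg]:=\sup_{0<\tau\le T}\tau^\vt|S_\tau\sg|_{\CI(H)}<\infty,
\qquad\text{where }|S_\tau\sg_1|^2_{\CL_2}=\sum_i|S_\tau\sg_1e_i|^2.
\]
Testing on the $e_i$ shows that the derivative of $S_\tau G$ at
$(\wdh x_t,\wdh u_t)$ in the direction $(\chi,\nu)$ is
$S_\tau(\nabla_x\wdh G(t)\chi+\nabla_u\wdh G(t)\nu)$. Thus (A1), (A3), and (A5) give
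\begin{equation}\label{Gbound}
\big[\nabla_x\wdh G(t)\chi+\nabla_u\wdh G(t)\nu\big]\le C(|\chi|+|\nu|).
\end{equation}

Fix a process $v$ with $\wdh u+v\in\Uad$. By convexity,
$u^\e:=\wdh u+\e v\in\Uad$ for $0\le\e\le1$. Let $(x^\e,y^\e,\bz^\e)$ be the
corresponding state.

\begin{prop}\label{prop:var}
As $\e\downarrow0$, we have $\De x\to\dot x$ in $\XX$,
$\De(y,\bz)\to(\dot y,\dot\bz)$ in $L^2(dt\otimes\hQ)$, and
$\De y_0\to\dot y_0$ in $L^2(\hQ)$. The limits satisfy
\begin{equation}\label{xdot}
\dot x_s=\int_0^sS_{s-t}(\wdh O_t\dot x_t+\wdh R_tv_t)\,dt
+\int_0^sS_{s-t}\big(\nabla_x\wdh G(t)\dot x_t+\nabla_u\wdh G(t)v_t\big)dM_t
\end{equation}
for $\mu$-a.e.\ $s$, and
\begin{equation}\label{ydot}
-d\dot y_t=\big[\nabla\wdh g(t)(\dot x_t,v_t,\dot y_t,\dot\bz_t)
-\dot r^j_t\wdh h^j(t)\big]dt-\dot\bz_t\,dM_t,\qquad
\dot y_T=\nabla f(\wdh x_T)\dot x_T.
\end{equation}
\end{prop}

\begin{proof}
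Let $\Phi_\e$ be the right side of the mild form of the forward equation in
\eqref{sysQ} with control $u^\e$. By the isometry, \eqref{contr} holds for
$\Phi_\e$ under $\hQ$ with $\kappa=2$. Hence $\Phi_\e$ is $\frac12$-Lipschitz on
$\XX$ for large $\la$. Its fixed point is $x^\e$, since
$x^\e\in L^4(w\mu\otimes\PP)\subset\XX$. For $X\in\XX$, the integrands in
$[\Phi_\e(\wdh x+\e X)_s-\wdh x_s]/\e$ converge pointwise, and their squared norms
are at most $Ck(s-t)(|X_t|^2+|v_t|^2)$. By \eqref{ker}, this bound is integrable
for $w(s)\mu(ds)\,dt\,d\hQ$ on $\{t<s\}$. So Lemma~\ref{lem:fix} applies and gives
\eqref{xdot}.

For the BSDE we use Lemma~\ref{lem:lin} below with $V=\rr^d$ and $S=I$. It
attaches linearly to each $\xi\in\XX_*$ the solution $(y,\bz)$ of
$-dy=\xi\,dt-\bz\,dM$, $y_T=\xi_T$. Put
\[
\Psi_\e(\xi)_t:=g(x^\e_t,u^\e_t,y_t,\bz_t)-r^j_t\wdh h^j(t)\quad(t<T),\qquad
\Psi_\e(\xi)_T:=f(x^\e_T).
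\]
By \eqref{small}, $\Psi_\e$ is $\frac12$-Lipschitz on $\XX_*$ for large $\la$. The
pair attached to its fixed point is $(y^\e,\bz^\e)$, because this pair is square
integrable under $\hQ$ by Lemma~\ref{lem:mom}. The limit required in
Lemma~\ref{lem:fix} exists in $L^2(\mu\otimes\hQ)\subset\XX_*$ by the chain rule
and the first part. That lemma and \eqref{plain} give the remaining convergences
and \eqref{ydot}.
\end{proof}

\subsection{Adjoint equations}
The adjoint process $\ell$ of $y$ solves the linear SDE
\begin{equation}\label{ell}
d\ell_t=\big[\nabla_y\wdh g(t)^*\ell_t-\nabla_y\wdh L(t)\big]dt
+\big[\nabla_\bz\wdh g(t)^*\ell_t-\nabla_\bz\wdh L(t)\big]dM_t
-\ell_t\wdh h^j(t)\,dB^j_t
\end{equation}
in $\rr^d$, with $\ell_0=-\nabla\psi(\wdh y_0)$. Its coefficients are bounded, and
its data are square integrable by Lemma~\ref{lem:mom}. So it has a unique
solution, and $\hE\sup_t|\ell_t|^2<\infty$. The pair $(p,q)$, with
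$q=(q_1,q_2,q_3)$, solves
\begin{equation}\label{p}
-dp_t=\wdh L(t)\,dt-q_t\,dM_t,\qquad p_T=\varphi(\wdh x_T).
\end{equation}
In other words, $q$ represents the realized cost
$\CC:=\varphi(\wdh x_T)+\int_0^T\wdh L(t)dt$ in Lemma~\ref{lem:rep}. By
Lemma~\ref{lem:mom}, $\CC$ has all moments. So does $\int_0^T|q_t|^2dt$, by
\eqref{garsia} and the bound $\hE_t\int_t^T|q_s|^2ds\le\hE_t\CC^2$.

The adjoint equation of $x$, for $P$ and $Q=(Q_1,Q_2,Q_3)$, is
\begin{equation}\label{P}
-dP_t=\big[A^*P_t+\wdh O_t^*P_t+\nabla_x\wdh G(t)^*Q_t+\CJ_t\big]dt-Q_t\,dM_t,
\qquad P_T=\eta.
\end{equation}
Here
\begin{equation}\label{series}
\nabla_x\wdh G(t)^*Q_t:=\sum_{i=1}^\infty K_i(t)^*Q_{1,t}e_i
+\nabla_x\wdh G_2^j(t)^*Q^j_{2,t}+\nabla_x\wdh\Theta(t)^*Q_{3,t},
\end{equation}
where $\nabla_x\wdh\Theta(t)^*$ maps $L^2(\pi;H)$ to $H$. The data
\[
\eta:=\nabla\varphi(\wdh x_T)-\nabla f(\wdh x_T)^*\ell_T,\qquad
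\CJ_t:=\nabla_x\wdh L(t)-\nabla_x\wdh g(t)^*\ell_t+q^j_{2,t}\nabla_x\wdh h^j(t)
\]
are square integrable. We keep the notion of solution used in \cite{FHT,QYCZ}.

\begin{defn}\label{def:mild}
A pair $(P,Q)\in L^2(dt\otimes\hQ;H\times\CI(H))$ is a mild solution of \eqref{P}
if
\begin{itemize}
\item[(i)] $(T-t)^\vt\sum_{i\le n}K_i(t)^*Q_{1,t}e_i$ converges weakly in
$L^2(dt\otimes\hQ;H)$ as $n\to\infty$;
\item[(ii)] with the series defined by this limit, for each $t$, almost surely,
\[
P_t=S^*_{T-t}\eta
+\int_t^TS^*_{s-t}\big[\wdh O_s^*P_s+\nabla_x\wdh G(s)^*Q_s+\CJ_s\big]ds
-\int_t^TS^*_{s-t}Q_s\,dM_s.
\]
\end{itemize}
\end{defn}

\begin{rem}\label{rem:adj}
The last term of \eqref{series}, that is,
$\int_\Xi\nabla_x\wdh\Theta(t,\al)^*Q_{3,t}(\al)\pi(d\al)$, is absent from the
adjoint equation printed in \cite{QYCZ}. Example~\ref{ex:jump} shows that it is
needed. We have also corrected some misprints. Transposes are inserted, the term
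$\ell\wdh h$ in \eqref{ell} is not integrated against $\pi$, and the series in (ii)
is integrated against $ds$. The sign of $\nabla_x\wdh L$ and the exponent in
\eqref{trace} are those of Propositions~3.9 and~4.10 of \cite{QYCZ}.
\end{rem}

The next two propositions are proved in Section~\ref{sec:sing}.

\begin{prop}\label{prop:exist}
Equation \eqref{P} has a unique mild solution. The series in \eqref{series}
converges in $H$ for a.e.\ $(t,\omega)$, and the convergence in
Definition~\ref{def:mild}\textup{(i)} is strong. Moreover, $Q_{1,t}$ is of trace
class a.e., and
\begin{equation}\label{trace}
\hE\int_0^T(T-t)^{2\vt}|Q_{1,t}|^2_{\CL_1}dt
\le C\,\hE\Big[|\eta|^2+\int_0^T|\CJ_t|^2dt\Big].
\end{equation}
\end{prop}

For a generalized integrand $\sg$, set
\[
\qv{Q_t,\sg}:=\sum_i\qv{Q_{1,t}e_i,\sg_1e_i}+\qv{Q^j_{2,t},\sg_2^j}
+\int_\Xi\qv{Q_{3,t}(\al),\sg_3(\al)}\,\pi(d\al).
\]
If $\sg_1$ is bounded, the first term equals $\Tr[Q_{1,t}^*\sg_1]$.

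\begin{prop}\label{prop:dual}
The process $\dot x$ of Proposition~\ref{prop:var} satisfies
\[
\hE\Big[\qv{\eta,\dot x_T}+\int_0^T\qv{\CJ_t,\dot x_t}\,dt\Big]
=\hE\int_0^T\big[\qv{P_t,\wdh R_tv_t}+\qv{Q_t,\nabla_u\wdh G(t)v_t}\big]dt,
\]
and all these integrals converge absolutely.
\end{prop}

\subsection{Stochastic maximum principle}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass} and~\ref{ass:cost} hold and that $\wdh u$ is
optimal. With the solutions $\ell$, $(p,q)$, and $(P,Q)$ of \eqref{ell}, \eqref{p},
and \eqref{P}, define for $\nu\in U$
\begin{align*}
\CH_t(\nu):={}&\qv{P_t,\wdh R_t\nu}+\Tr\big[Q_{1,t}^*(\nabla_u\wdh G_1(t)\nu)\big]
+\qv{Q^j_{2,t},\nabla_u\wdh G_2^j(t)\nu}\\
&+\int_\Xi\qv{Q_{3,t}(\al),(\nabla_u\wdh\Theta(t)\nu)(\al)}\,\pi(d\al)\\
&+\nabla_u\wdh L(t)\nu+q^j_{2,t}\nabla_u\wdh h^j(t)\nu
-\qv{\ell_t,\nabla_u\wdh g(t)\nu}.
\end{align*}
Then, for every $u\in\Uad$,
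\[
\hE\big[\CH_t(u_t-\wdh u_t)\,\big|\,\CF^Y_t\big]\ge0
\qquad\text{a.s., for a.e.\ }t\in[0,T].
\]
\end{thm}

\begin{proof}
\textbf{Step 1: The derivative of the cost.}
Take $v$ and $u^\e$ as above, and let $h^\e(t):=h(t,x^\e_t,u^\e_t)$. The density
$\CE^\e:=\rho^{u^\e}/\wdh\rho$ is the stochastic exponential of
$\int(h^\e-\wdh h)\cdot dB$. It is a square integrable $\hQ$-martingale, and
$\CE^\e_T\to1$ in probability because $h^\e\to\wdh h$ in $L^2(dt\otimes\hQ)$. Since
$\CC=\hE_0\CC+\int_0^Tq\,dM$, the isometry and the martingale property give
\[
\hE[(\CE^\e_T-1)\CC]=\hE\int_0^T\CE^\e_t\,q_{2,t}\cdot(h^\e-\wdh h)(t)\,dt
=\e\,\hE\Big[\CE^\e_T\int_0^Tq_{2,t}\cdot\De h\,dt\Big].
\]
All the measures $\QQ^u$ agree on $\CF_0$. We thus have the exact identity
\[
\frac{J(u^\e)-J(\wdh u)}{\e}
=\hE\Big[\De\psi+\CE^\e_T\De\varphi
+\int_0^T\CE^\e_T\big(\De L+q_{2,t}\cdot\De h\big)dt\Big].
\]

Each of the four integrands converges in measure, by Proposition~\ref{prop:var} and
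the chain rule. By the mean value inequality, each is bounded by a product
$\zeta^\e|\De a|$, where $a$ is the argument of $\psi$, $\varphi$, $L$, or $h$.
Here $\De a$ converges in $L^2$. The factor $\zeta^\e$ is bounded in $L^2$, by
Assumption~\ref{ass:cost}, Lemma~\ref{lem:mom}, and the moments of $\int|q|^2dt$.
Such products are uniformly integrable along any sequence $\e\downarrow0$.
Vitali's theorem and the optimality of $\wdh u$ now yield
\begin{equation}\label{I}
\begin{aligned}
0\le\hE\Big[&\nabla\psi(\wdh y_0)\dot y_0+\nabla\varphi(\wdh x_T)\dot x_T\\
&+\int_0^T\big(\nabla\wdh L(t)(\dot x_t,v_t,\dot y_t,\dot\bz_t)
+q^j_{2,t}\nabla\wdh h^j(t)(\dot x_t,v_t)\big)dt\Big].
\end{aligned}
\end{equation}

\textbf{Step 2: Duality.}
Apply It\^o's formula in $\rr^d$ to $\qv{\ell,\dot y}$, using \eqref{ydot} and
\eqref{ell}. Both factors have square integrable suprema, so the stochastic
integrals have mean zero. The terms containing $\nabla_y\wdh g$, $\nabla_\bz\wdh g$,
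and $\wdh h$ cancel, and we obtain
\begin{multline*}
\hE\Big[\nabla\psi(\wdh y_0)\dot y_0
+\int_0^T\big(\nabla_y\wdh L(t)\dot y_t+\nabla_\bz\wdh L(t)\dot\bz_t\big)dt\Big]\\
=-\hE\Big[\qv{\ell_T,\nabla f(\wdh x_T)\dot x_T}
+\int_0^T\qv{\ell_t,\nabla_x\wdh g(t)\dot x_t+\nabla_u\wdh g(t)v_t}\,dt\Big].
\end{multline*}
Insert this in \eqref{I}. The terms containing $\dot x$ then form the left side of
Proposition~\ref{prop:dual}. Hence $\CH_t(v_t)$ is integrable and
$\hE\int_0^T\CH_t(v_t)\,dt\ge0$.

\textbf{Step 3: Localization.}
Let $u\in\Uad$. Choose an $\CF^Y$-progressive process $n$, for example by optional
projection, with $n_t=\hE[\CH_t(u_t-\wdh u_t)\,|\,\CF^Y_t]$ for a.e.\ $t$. The
direction $v:=\mathbf 1_{\{n<0\}}(u-\wdh u)$ satisfies $\wdh u+v\in\Uad$. Step~2
gives $\hE\int_0^Tn_t\mathbf 1_{\{n_t<0\}}dt\ge0$, so $n\ge0$ a.e.
\end{proof}

\section{Singular backward SPDEs with jumps}\label{sec:sing}

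\subsection{Linear equations with a given drift}
In this subsection $S$ is any $C_0$-semigroup of contractions on a Hilbert space
$V$. From Section~\ref{sec:direct} we use only Lemma~\ref{lem:rep} and \eqref{ker}.
Given a $V$-valued $\xi\in\XX_*$, consider
\begin{equation}\label{lin}
P_t=\int_{[t,T]}S^*_{s-t}\xi_s\,\mu(ds)-\int_t^TS^*_{s-t}Q_s\,dM_s,
\qquad0\le t\le T.
\end{equation}
Thus $\xi_T$ is the terminal value, and $\xi_t$ for $t<T$ is the drift. By
Lemma~\ref{lem:rep},
\begin{equation}\label{Z}
\xi_s=\hE_0\xi_s+\int_0^sZ(s,t)\,dM_t,\qquad
\hE\int_0^s|Z(s,t)|^2dt\le\hE|\xi_s|^2,
\end{equation}
for $\mu$-a.e.\ $s$. The map $\xi_s\mapsto Z(s,\cdot)$ is linear and bounded, so $Z$
has a jointly measurable version. As in \cite{HP}, set
\begin{equation}\label{PQ}
P_t:=\hE_t\int_{[t,T]}S^*_{s-t}\xi_s\,\mu(ds),\qquad
Q_t:=\int_{(t,T]}S^*_{s-t}Z(s,t)\,\mu(ds).
\end{equation}
All singular terms will be controlled by the process
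\begin{equation}\label{D}
D_t:=\int_{(t,T]}(s-t)^{-\vt}|Z(s,t)|\,\mu(ds).
\end{equation}

\begin{lem}\label{lem:lin}
The pair \eqref{PQ} is the unique solution of \eqref{lin} in $L^2(dt\otimes\hQ)$,
and
\begin{gather}
\sup_t\hE|P_t|^2+\hE\int_0^T|Q_t|^2dt\le C_\la\|\xi\|_*^2,\label{plain}\\
\hE\int_0^T\big(|P_t|^2+|Q_t|^2+D_t^2\big)\frac{dt}{w(t)}
\le Cc_\la\|\xi\|_*^2.\label{small}
\end{gather}
\end{lem}

\begin{proof}
By Minkowski's inequality and \eqref{Z}, the $L^2$ norms of $P_t$ and of $Q$ are
at most $\int\|\xi_s\|_{L^2(\hQ)}\mu(ds)\le(\int w\,d\mu)^{1/2}\|\xi\|_*$. This proves
\eqref{plain}. The same bound justifies the stochastic Fubini theorem in
\[
\int_{[t,T]}S^*_{s-t}\xi_s\,\mu(ds)-P_t
=\int_{(t,T]}S^*_{s-t}\int_t^sZ(s,\tau)\,dM_\tau\,\mu(ds)
=\int_t^TS^*_{\tau-t}Q_\tau\,dM_\tau,
\]
which is \eqref{lin}.

For uniqueness, let $(P,Q)$ be any solution with $\xi=0$. Conditioning \eqref{lin}
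on $\CF_t$ gives $P_t=0$. By the isometry, for a.e.\ $(s,\omega)$ we then have
$S^*_{s-t}Q_s=0$ for all rational $t<s$. Letting $t\uparrow s$ gives $Q_s=0$.

By the Cauchy--Schwarz inequality and \eqref{ker},
\[
D_t^2\le2c_\la w(t)\int_{(t,T]}|Z(s,t)|^2\,\frac{\mu(ds)}{w(s)}.
\]
Divide by $w(t)$, integrate, and use \eqref{Z} to get \eqref{small} for $D$. Next,
$|Q_t|\le T^\vt D_t$. Finally, for $t<T$, \eqref{ker} gives
$\hE|P_t|^2\le\|\xi\|_*^2\int_{(t,T]}w\,d\mu\le2T^{2\vt}c_\la w(t)\|\xi\|_*^2$.
\end{proof}

\subsection{Existence and uniqueness}
We return to $V=H$ and $S_t=e^{tA}$.

\begin{lem}\label{lem:key}
Let $\xi\in\XX_*$, and let $Q$ and $D$ be given by \eqref{PQ} and \eqref{D}. The
following hold at every $(t,\omega)$ with $D_t<\infty$.
\begin{itemize}
\item[(a)] For every generalized integrand $\sg$, the series in $\qv{Q_t,\sg}$
converges absolutely, and
\[
\qv{Q_t,\sg}=\int_{(t,T]}\qv{Z(s,t),S_{s-t}\sg}_{\CI(H)}\,\mu(ds),\qquad
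|\qv{Q_t,\sg}|\le[\sg]\,D_t.
\]
\item[(b)] The series $\sum_iK_i(t)^*Q_{1,t}e_i$ converges in $H$, and its partial
sums have norm at most $CD_t$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{PQ},
\begin{equation}\label{move}
\qv{Q_{1,t}e_i,\sg_1e_i}=\int_{(t,T]}\qv{Z_1(s,t)e_i,S_{s-t}\sg_1e_i}\,\mu(ds),
\end{equation}
and likewise for the other two components. Since
$\int|Z(s,t)|\,|S_{s-t}\sg|\,\mu(ds)\le[\sg]D_t$, the Cauchy--Schwarz inequality and
Fubini's theorem allow us to sum over $i$. This proves (a).

For (b), take $\sg_1e_i=K_i(t)\chi$ in \eqref{move} and sum over $n\le i\le n'$. Use
\eqref{Gbound} and take the supremum over $|\chi|\le1$. The result is
\[
\Big|\sum_{i=n}^{n'}K_i(t)^*Q_{1,t}e_i\Big|
\le C\int_{(t,T]}(s-t)^{-\vt}\Big(\sum_{i\ge n}|Z_1(s,t)e_i|^2\Big)^{1/2}\mu(ds)
\le CD_t.
\]
The middle term tends to zero as $n\to\infty$, by dominated convergence.
\end{proof}

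\begin{proof}[Proof of Proposition~\ref{prop:exist}, except for the trace class
assertion]
For $\xi\in\XX_*$, take $(P,Q)$ from \eqref{PQ} and define
\[
(\CT\xi)_t:=\wdh O_t^*P_t+\nabla_x\wdh G(t)^*Q_t+\CJ_t\quad(t<T),\qquad
(\CT\xi)_T:=\eta.
\]
By Lemma~\ref{lem:key}(b), the series in this formula converges a.e. By
\eqref{small} and dominated convergence, its partial sums multiplied by $(T-t)^\vt$
converge strongly in $L^2(dt\otimes\hQ)$. The map $\CT$ is affine, and its linear
part is bounded pointwise by $C(|P_t|+|Q_t|+D_t)$. By \eqref{small}, $\CT$ is
$\frac12$-Lipschitz on $\XX_*$ for large $\la$. Fix such a $\la$. By
Lemma~\ref{lem:lin}, the fixed point $\xi$ gives a mild solution $(P,Q)$, and
\begin{equation}\label{xi}
\|\xi\|_*^2\le4\|\CT0\|_*^2\le C\,\hE\Big[|\eta|^2+\int_0^T|\CJ_t|^2dt\Big].
\end{equation}

Now let $(P',Q')$ be any mild solution. Let $\xi'_t$, $t<T$, be the bracket in
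Definition~\ref{def:mild}(ii), and let $\xi'_T=\eta$. Then $\xi'\in\XX_*$ by
Definition~\ref{def:mild}(i), and $(P',Q')$ solves \eqref{lin} for $\xi'$. By
Lemma~\ref{lem:lin}, it is the pair \eqref{PQ} attached to $\xi'$. Its series
therefore converges strongly, and the strong and weak limits agree. Hence
$\xi'=\CT\xi'$, and so $\xi'=\xi$.
\end{proof}

\subsection{Trace class regularity and duality}
From now on $\xi$ is the fixed point of $\CT$.

\begin{proof}[Proof of the trace class assertion]
By (A6), $[(\Gamma,0,0)]\le C|\Gamma|_{\CL(H)}$ for $\Gamma\in\CL(H)$. So
Lemma~\ref{lem:key}(a) gives $|\Tr[Q_{1,t}^*\Gamma]|\le CD_t$ for every finite rank
contraction $\Gamma$. Taking the supremum over $\Gamma$ gives
$|Q_{1,t}|_{\CL_1}\le CD_t$. Now \eqref{trace} follows from \eqref{small} and
\eqref{xi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Put $a_t:=\wdh O_t\dot x_t+\wdh R_tv_t$ and
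$\sg_t:=\nabla_x\wdh G(t)\dot x_t+\nabla_u\wdh G(t)v_t$. Then
$|a_t|+[\sg_t]\le C(|\dot x_t|+|v_t|)$, and this bound lies in $\XX$. By
\eqref{xdot}, \eqref{Z}, and the isometry, for $\mu$-a.e.\ $s$,
\[
\hE\qv{\xi_s,\dot x_s}
=\hE\int_0^s\big[\qv{S^*_{s-t}\xi_s,a_t}+\qv{Z(s,t),S_{s-t}\sg_t}\big]dt.
\]
Integrate against $\mu(ds)$ and exchange the integrals. This is allowed because
$\int\|\xi_s\|_{L^2(\hQ)}\mu(ds)<\infty$ and, by \eqref{small},
$\hE\int_0^T[\sg_t]D_t\,dt<\infty$. By \eqref{PQ} and Lemma~\ref{lem:key}(a), we get
\[
\hE\Big[\qv{\eta,\dot x_T}+\int_0^T\qv{\xi_t,\dot x_t}\,dt\Big]
=\hE\int_0^T\big[\qv{P_t,a_t}+\qv{Q_t,\sg_t}\big]dt.
\]
Since $\xi=\CT\xi$,
\[
\qv{\xi_t,\dot x_t}=\qv{P_t,\wdh O_t\dot x_t}+\qv{Q_t,\nabla_x\wdh G(t)\dot x_t}
+\qv{\CJ_t,\dot x_t}.
\]
Every term containing $P$ or $Q$ is bounded by
$C(|P_t|+D_t)(|\dot x_t|+|v_t|)$, which is integrable. Cancelling the two terms
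that appear on both sides proves the proposition, and completes the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Examples concerning the statement}\label{sec:ex}

Each example below satisfies the hypotheses printed in \cite{QYCZ}. The space $H$
is finite dimensional, $A=0$, $d=1$, and all coefficients not mentioned are zero.

\begin{exm}[Condition (A2) cannot be dropped]\label{ex:lip}
Let $H=\rr^3$, $\CU=\rr^2$, $T=2$, and $x_0=(0,1,0)$, with superscripts denoting
coordinates. Choose $\beta\in C_c^\infty(-1,1)$ with $\beta(0)=1$. Let $G_1$ be the
projection on the third axis, and let
\begin{gather*}
G_2=\Big(x^{(2)},\ x^{(2)}\beta\big(u^{(2)}/\sqrt{1+|x^{(2)}|^2}\big),\ 0\Big),\\
h=\sin(u^{(1)}-x^{(1)}),\qquad L=\sin x^{(3)}\,\sin(x^{(1)}-u^{(1)}).
\end{gather*}
These maps have bounded derivatives. The forward equation is well posed, since its
coefficients are locally Lipschitz in $x$ with linear growth. Under $\PP$, $x^{(3)}$
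is a Brownian motion independent of $(u,x^{(1)},\rho^u)$. So $J\equiv0$, and every
control is optimal. Put $\theta:=e^{Y_1-1/2}$ and
\[
\wdh x^{(2)}_t=e^{Y_{t\wedge1}-(t\wedge1)/2},\qquad
\wdh x^{(1)}_t=\int_0^t\wdh x^{(2)}_s\,dY_s,\qquad
\wdh u_t=\big(\wdh x^{(1)}_t,\ \mathbf 1_{\{t>1\}}\sqrt{1+\theta^2}\big).
\]
Then $\wdh u\in\Uad$ has the state $\wdh x$, and $\wdh h$, $\wdh L$, $q$, and $\ell$
vanish. On $(1,2]$ the first coordinate of \eqref{P} reads
\[
-dP^{(1)}_t=\big(\theta P^{(1)}_t+\sin\wdh x^{(3)}_t\big)dt-Q^{(1)}_t\,dM_t,\qquad
P^{(1)}_2=0.
\]
If there were a square integrable solution, conditioning on $\CF_1$ would give
\[
\hE_1P^{(1)}_t=\sin\wdh x^{(3)}_1\int_t^2e^{\theta(s-t)-(s-1)/2}ds,\qquad1<t<2.
\]
The right side is not integrable, because $\theta$ is lognormal and independent of
$\wdh x^{(3)}_1$. So the adjoint equation has no mild solution at this optimal
control.
\end{exm}

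\begin{exm}[The cost needs a growth condition]\label{ex:growth}
Let $H=\rr$, $x_t=W_t$, and $\varphi(x)=\sin(e^{x^4})$. Every control is optimal.
Equation \eqref{P} requires $\varphi'(W_T)=P_t+\int_t^TQ_s\,dM_s$. Since
$\varphi'(W_T)$ is not integrable, there is no mild solution.
\end{exm}

\begin{exm}[The jump term in \eqref{series} is needed]\label{ex:jump}
Let $H=\rr$ and $\CU=[-1,1]$, and let $\pi$ be a unit point mass. Take
\[
dx_t=u_t\,dt+x_{t-}\,d\wdt N_t,\qquad x_0=1,\qquad
\varphi(x)=\tfrac12x^2,\qquad L=-e^{T-t}u,
\]
where $F$ is a smooth compactly supported function of $u$ that equals $u$ on $\CU$.
With $\Gamma_t:=2^{N_T-N_t}e^{-(T-t)}$ we have
$x_T=\Gamma_0+\int_0^T\Gamma_tu_t\,dt$ and $\EE[\Gamma_0\Gamma_t]=e^{T-t}$. Since $u$
is independent of $N$,
\[
J(u)-J(0)=\tfrac12\EE\Big(\int_0^T\Gamma_tu_t\,dt\Big)^2\ge0,
\]
so $\wdh u=0$ is optimal. Without the jump term, the adjoint process is
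$P_t=\wdh x_t$. The maximum principle would then assert $(1-e^{T-t})\nu\ge0$ for
all $\nu\in[-1,1]$, which is false. With the jump term, $P_t=e^{T-t}\wdh x_t$, and
Theorem~\ref{thm:main} holds with equality.
\end{exm}

\end{document}
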